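# Agnostic Learning of Monomials by Halfspaces: The Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is NP-hard to find a halfspace that beats random guessing, even when some monomial labels almost all examples correctly. On the other hand, linear programming succeeds when the misclassified examples falsify few literals of the monomial. We locate the boundary between these two facts.

For every joint distribution of the label and a bounded number of falsified literals, we give a polynomial-time algorithm for finding a halfspace and prove that improving on its error is NP-hard. The theorem extends to several monomials, to several halfspaces under any threshold-type loss, and to hypotheses that add weights in any finite commutative monoid.

If examples falsify at most $k$ literals, the optimal approximation ratio for functions of constantly many halfspaces is exactly $\lfloor (k+1)^2/4\rfloor/k$. A single halfspace can weakly learn at about four times the noise rate that monomials or decision lists can.

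The optimal algorithm rounds a semidefinite program with both Gaussian and Poisson weights, and neither kind can be omitted. The hardness proof rests on an invariance principle whose limits are infinitely divisible distributions.

## 1 Introduction

In agnostic learning [KSS94], the labels need not be consistent with any simple concept, and the learner must compete with the best concept in a class. Many practical learners output a halfspace. Feldman, Guruswami, Raghavendra and Wu [FGRW12] asked which problems such learners can solve. They showed that it is NP-hard to find a halfspace with error $1/2-\epsilon$ even when some monomial has error $\epsilon$.

There is also a classical positive result. Winnow and hinge-loss minimization compete with the number of *attribute errors* of a monomial, that is, the number of input bits that must be flipped to make it correct [Lit91, AW98]. Suppose no example falsifies more than $k$ literals. Then these methods tolerate noise up to $1/(2k)$, whereas the reduction of [FGRW12] has noise of order $1/\sqrt k$. We close this gap, and the answer depends on the hypothesis class.

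A *sample* is an explicitly listed distribution, with rational probabilities, on labeled points of $\{0,1\}^n$. All parameters other than the sample are constants.

**Theorem 1.1.** *Fix $k\ge2$ and let $\kappa=\lfloor (k+1)^2/4\rfloor/k$. Consider samples on which some monomial has error at most $\eta$, and no example falsifies more than $k$ of its literals. The thresholds are as follows.*

| Hypotheses | Critical noise $\eta^*$ | Optimal error |
|---|---|---|
| Monomials, or decision lists | $1/(2k)$ | $(1+o(1))\,k\eta\ln(1/\eta)$ as $\eta\to0$ |
| Halfspaces | $1/(2\kappa)$ | $(1+o(1))\,k\eta$ as $\eta\to0$ |
| Functions of $O(1)$ halfspaces | $1/(2\kappa)$ | $\min(\kappa\eta,1/2)$ for all $\eta$ |

*For $\eta<\eta^*$, a randomized polynomial-time algorithm achieves error $1/2-\Omega(1)$. For $\eta\ge\eta^*$, error $1/2-\epsilon$ is NP-hard. The optimal error plus $\epsilon$ is achievable in randomized polynomial time, and the optimal error minus $\epsilon$ is NP-hard.*

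In the last row, the algorithm uses a number of halfspaces that depends on $\epsilon$, and hardness holds for every constant number. Taking $k$ large recovers the theorem of [FGRW12].

These thresholds are instances of a general theorem, which requires a few definitions.

**Teachers.** Fix $k$, $r$ and a finite label set $Y$, and let $\Omega=\{0,\dots,k\}^r$. A *teacher* for a sample is a matrix $W\in\{0,1\}^{r\times n}$ with $Wx\in\Omega$ for all examples $x$. Its *profile* is the law of $(Wx,y)$. A sample is *$\delta$-close* to a distribution $P$ on $\Omega\times Y$ if some teacher has profile within total variation distance $\delta$ of $P$.

After appending the negated variables to $x$, any $r$ monomials give such a matrix, with $Wx$ counting falsified literals. No relation between $Wx$ and $y$ is assumed.

**Hypotheses.** Let $\Gamma$ be either $\mathbb R^L$ or a finite commutative monoid. A *hypothesis* is a map
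$$h(x)=\theta+\sum_{i:\,x_i=1}w_i,\qquad \theta,w_i\in\Gamma,$$
where $\theta=0$ in the finite case. It is evaluated by a loss $\ell:\Gamma\times Y\to[0,1]$.

For finite $\Gamma$ the loss is arbitrary. For $\mathbb R^L$, each $\ell(\cdot,y)$ must be a uniform limit of finite linear combinations of indicators of orthants $\{z\ge b\}$, with $b\in(\mathbb Q\cup\{-\infty\})^L$. This covers the error of any Boolean function of $L$ halfspaces, and also regression with a sigmoid output.

**Schemes.** A *scheme* $\rho$ consists of $\theta\in\Gamma$, finitely supported measures $\Pi_1,\dots,\Pi_r$ on $\Gamma$, and finitely many $L\times r$ matrices $B,A_1,A_2,\dots$. For a distribution $Q$ on $\Omega$ with mean $\mu$ and covariance $\Sigma$, its *output* is
$$X_\rho(Q)=\theta+B\mu+\sum_\beta A_\beta g_\beta+\sum_{j=1}^r\mathrm{CP}(\mu_j\Pi_j).\tag{1}$$
Here $g_\beta\sim N(0,\Sigma)$, the symbol $\mathrm{CP}(\nu)$ denotes the sum of the points of a Poisson process of intensity $\nu$, and all terms are independent. For finite $\Gamma$ only the last sum is present.

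A *splitting* of $P$ is a random pair $(Q,y)$ such that drawing $s\sim Q$ gives $(s,y)\sim P$. Define
$$\mathrm{val}(P,\ell)=\sup_{\text{splittings of }P}\ \inf_\rho\ \mathbf E\,\ell(X_\rho(Q),y).$$

**Theorem 1.2 (main theorem).** *Fix $P$, $\Gamma$, $\ell$ and $\epsilon>0$.*

1. *For some $\delta>0$, a randomized polynomial-time algorithm, given a sample $\delta$-close to $P$, finds a hypothesis with loss at most $\mathrm{val}(P,\ell)+\epsilon$.*
2. *For every $\delta>0$, there is a polynomial-time reduction from 3SAT to samples with the following properties. Satisfiable formulas give samples $\delta$-close to $P$. Unsatisfiable formulas give samples on which every hypothesis has loss at least $\mathrm{val}(P,\ell)-\epsilon$.*

When several halfspaces may be combined, the optimum has a closed form. For $Y=\{\pm1\}$, let
$$H(P)=\tfrac12\min_{\deg q\le2}\ \mathbf E_{(s,y)\sim P}\,(1-y\,q(s))_+ .$$

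**Theorem 1.3.** *On samples sufficiently close to $P$, a weighted vote of constantly many halfspaces with error $H(P)+\epsilon$ can be found in randomized polynomial time. Error $H(P)-\epsilon$ is NP-hard for every Boolean function of constantly many halfspaces.*

*If $\mathbf E[y\,q(s)]\ne0$ for some quadratic $q$, a single halfspace with error $1/2-\Omega(1)$ can be found. Otherwise this is NP-hard.*

The reduction of [FGRW12] matches four moments of its positive and negative examples. Theorem 1.3 shows that two moments of the teacher's counts are exactly what matters.

Our results do not cover polynomial threshold functions, a growing number of halfspaces, or $\delta=0$.

### Previous work

Weak proper agnostic learning was shown to be NP-hard for monomials in [FGKP09], and for halfspaces in [FGKP09, GR09]. After [FGRW12], Ghoshal and Saket [GS21] ruled out functions of constantly many halfspaces as hypotheses for noisy monomials. Bhattacharyya, Ghoshal and Saket [BGS18] ruled out constant-degree polynomial thresholds for noisy halfspaces over the reals. These results concern the gap between error $\epsilon$ and error $1/2-\epsilon$, and come with no matching nontrivial algorithm. The monomial result of [GS21] follows from Theorem 1.1; their result for noiseless 2-term DNF does not.

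Ben-David, Loker, Srebro and Sridharan [BLSS12] showed that the hinge loss is optimal up to a factor of two among convex losses. Our lower bounds apply to all efficient algorithms. Algorithms with richer hypotheses appear in [KKMS08, ABS10, DKR25]. In particular, quadratic regression as in [KKMS08] attains $H(P)$ using $\Theta(n^2)$ features. The votes in Theorem 1.3 have VC dimension $O(n)$, so $O(n)$ random examples suffice for them.

Theorem 1.2 is modeled on Raghavendra's theorem for constraint satisfaction [Rag08] and on the generic rounding of [RS09]. Those results concern bounded arity and finite domains, and reduce from Unique Games. Here an example may involve any number of variables, and the weights may be real.

Tight Gaussian thresholds were derived from smooth Label Cover in [GRSW16]. Tight Poisson thresholds are known for covering problems [Fei98, GT05, BFF21]. Formula (1) contains both kinds. For example, suppose $s\equiv1$. The best probability that a Poisson sum equals $1$ is $1/e$, and the best probability that it is odd tends to $1/2$. These are the thresholds for exact hitting set [GT05] and for parity equations [Hås01], obtained here for nearly satisfiable instances.

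**Organization of the paper:** Section 2 outlines the proof and Section 3 collects two tools. Section 4 gives the algorithm. Section 5 constructs and analyzes the dictatorship test, and Section 6 composes it with Label Cover. Section 7 proves Theorems 1.3 and 1.1.

**Notation:** We write $t_+=\max(t,0)$, and $\delta_s$ for the point mass at $s$. The $l$-th coordinate of $z$ is $z^{(l)}$, and $\|z\|$ is its Euclidean norm.

## 2 Proof Overview

**The algorithm.** A semidefinite relaxation for $W$ attaches to each example a distribution $Q$ of possible counts, and so produces a splitting. Every scheme can be realized by a random hypothesis. The Gaussian terms come from the usual vector rounding. The Poisson terms come from giving each variable an independent compound Poisson weight, with intensity proportional to its fractional value. This second step uses the fact that the examples are $0/1$ vectors.

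**The test.** The variables are arranged in cells, which form $K$ rows and many columns. Each column draws a count from $Q$ and scatters that many tokens among its cells. A teacher that reads the same column in all rows sees the count.

We show that any other hypothesis behaves like a scheme. A large weight is hit with probability about $\mu/K$. Large weights in different columns are hit independently, which gives a Poisson sum. Small weights add up to a Gaussian, which can reflect the variance of $Q$ but no higher moment. Separating summands in this way goes back to Kolmogorov [Kol56].

**Choosing a scale.** The weights may have arbitrarily many orders of magnitude. In [FGRW12] this is handled with the critical index and a truncation argument. We instead declare the $TK$ largest weights heavy, where $1\ll T\ll K$. Because $T$ is large, the sum is anti-concentrated on a scale much larger than any light weight. Because $T/K$ is small, the heavy weights can be treated as Poisson. Smoothness of the Label Cover instance prevents many small weights in one cell from acting as a large one.

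## 3 Preliminaries

### 3.1 Anti-concentration

Independent variables $\mathrm{CP}(\nu)$ and $\mathrm{CP}(\nu')$ add up to $\mathrm{CP}(\nu+\nu')$. The following inequality is classical [Pet75, Ch. III].

**Lemma 3.1.** *Let $X$ be the independent sum of a real Gaussian of variance $v$ and $\mathrm{CP}(\nu)$. Every interval of length $\lambda$ contains $X$ with probability*
$$O(\lambda)\cdot\Big(v+\int\min(z^2,\lambda^2)\,d\nu(z)\Big)^{-1/2}.$$

*Proof.* Rescale so that $\lambda=1$. By Esseen's inequality, the probability is $O(\int_{-1}^1|\varphi(t)|\,dt)$, where
$$|\varphi(t)|=\exp\Big(-vt^2/2-\int(1-\cos tz)\,d\nu(z)\Big).$$
Put $v_1=v+\int_{|z|\le1}z^2d\nu$ and $v_2=\nu\{|z|>1\}$. For $|t|\le1$ we have $|\varphi(t)|\le e^{-v_1t^2/3}$, which gives the bound $O(v_1^{-1/2})$. By Jensen's inequality, $|\varphi(t)|$ is also at most an average of $e^{-v_2(1-\cos tz)}$ over values $|z|>1$. This gives $O(v_2^{-1/2})$. Take the better bound. ∎

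### 3.2 Smooth Label Cover

An instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:[M]\to[N]$ for each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(v))=\Lambda(u)$.

**Theorem 3.2** (Khot [Kho02]; see also [FGRW12, Appendix D]). *For every $\gamma>0$ there is $D$ such that, for every $J$, there are constants $M\ge J$ and $N$ and a polynomial-time reduction from 3SAT to Label Cover with these properties.*

- *Satisfiable formulas give instances in which all edges can be satisfied. Unsatisfiable formulas give instances in which at most a $\gamma$ fraction can.*
- *Every fiber of every $\pi_e$ has size at most $D$.*
- *For all $v\in V$ and $a\ne a'$, a random edge $e$ at $v$ has $\pi_e(a)=\pi_e(a')$ with probability at most $1/J$.*

## 4 The Algorithm

The relaxation has a vector variable $z$ and a matrix variable $Z$, both indexed by $[r]\times[n]$ and with entries in $[0,1]$. It also has a distribution $Q_{x,y}$ on $\Omega$ for each example. The constraints are
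$$\begin{pmatrix}1&z^{\top}\\ z&Z\end{pmatrix}\succeq0,\qquad \mathop{\mathbf E}_{Q_{x,y}}s_j=\sum_i z_{ji}x_i,\qquad \mathop{\mathbf E}_{Q_{x,y}}s_js_{j'}=\sum_{i,i'}Z_{ji,j'i'}\,x_ix_{i'}.\tag{2}$$
The *profile* of a solution is the law of $(s,y)$ when $(x,y)$ is drawn from the sample and $s\sim Q_{x,y}$. It is linear in the variables. A teacher gives a solution with its own profile, namely $z=W$, $Z=zz^\top$ and $Q_{x,y}=\delta_{Wx}$.

**Lemma 4.1.** *Given a solution of (2) and a scheme $\rho$, one can efficiently sample a hypothesis $h$ such that $h(x)$ has the law of $X_\rho(Q_{x,y})$ for every example $(x,y)$.*

*Proof.* Draw independent Gaussians $G^\beta\sim N(0,Z-zz^\top)$ and view them, like $z$, as $r\times n$ matrices. Use the offset $\theta$ of the scheme and the weights
$$w_i=Bz_{\cdot i}+\sum_\beta A_\beta G^\beta_{\cdot i}+\sum_j\mathrm{CP}(z_{ji}\Pi_j),$$
with independent Poisson terms. For finite $\Gamma$, keep only the last sum. Let $\mu,\Sigma$ be the mean and covariance of $Q_{x,y}$. By (2), $zx=\mu$ and $G^\beta x\sim N(0,\Sigma)$. The Poisson terms with $x_i=1$ add up to $\sum_j\mathrm{CP}(\mu_j\Pi_j)$. ∎

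*Proof of Theorem 1.2(1).* We first make the loss of a scheme continuous in $Q$. For finite $\Gamma$ it already is. For $\Gamma=\mathbb R^L$, *smooth* the scheme by adding to $\theta$ a uniformly random vector from $[0,t]^L$. The loss averaged over this shift is Lipschitz, so the expected loss is continuous in $Q$. Since $\ell(\cdot,y)$ is continuous from above, the smoothed loss tends to the original loss as $t\downarrow0$.

Let $\mathcal S$ be the weakly compact set of all laws of pairs $(Q,y)$. For each smoothed scheme, the members of $\mathcal S$ on which its loss is below $\mathrm{val}(P,\ell)+\epsilon/2$ form an open set. By the definition of val, these sets cover the compact set of splittings of $P$. So a finite family $\mathcal F$ of smoothed schemes covers it. By continuity, we may take their parameters to be rational.

The part of $\mathcal S$ not covered by $\mathcal F$ is compact and contains no splitting of $P$. Hence there is $\delta>0$ such that $\mathcal F$ covers every splitting of every profile within $3\delta$ of $P$.

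The algorithm solves (2) subject to the profile being within $2\delta$ of a fixed rational $\delta$-approximation of $P$. The teacher shows that this is feasible. The pair $(Q_{x,y},y)$ is then covered by some scheme in $\mathcal F$, for which Lemma 4.1 gives expected loss at most $\mathrm{val}(P,\ell)+\epsilon/2$. By Markov's inequality, the loss is at most $\mathrm{val}(P,\ell)+3\epsilon/4$ with probability $\Omega(\epsilon)$.

Try every scheme repeatedly, evaluate each resulting hypothesis to within $\epsilon/8$, and keep the best. The continuity above also absorbs the errors from solving (2) and sampling in finite precision. ∎

## 5 Construction of the Dictatorship Test

### 5.1 The test

Fix $K>rk$, an erasure rate $\omega\in(0,1/2]$, and maps $\pi_1,\dots,\pi_K:[M]\to[N]$ with fibers of size at most $D$. A *pair* $(i,a)\in[K]\times[M]$ lies in the *cell* $(i,\pi_i(a))$ and in the *column* $\pi_i(a)$. There is a variable $x_{iaj}$ for each pair and each *color* $j\in[r]$.

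For a distribution $Q$ on $\Omega$, the distribution $\mathcal T(Q)$ is generated as follows.

> 1. Independently for each column $\beta$, draw $s_\beta\sim Q$ and create $s_{\beta j}$ tokens of each color $j$.
> 2. Place the tokens of each column in distinct cells of that column, uniformly at random.
> 3. For each token, of color $j$ say, and each pair $(i,a)$ in its cell, independently set $x_{iaj}=1$ with probability $1-\omega$.
> 4. Set all other variables to $0$.

**Lemma 5.1 (completeness).** *If $\pi_i(a_i)=\beta$ for all $i$, then the vector $(\sum_ix_{ia_ij})_{j\in[r]}$ always lies in $\Omega$. It equals $s_\beta$ with probability at least $1-rk\omega$.*

*Proof.* Each token of column $\beta$ is counted once, unless it is erased in step 3. ∎

A hypothesis with weights $w_{iaj}$ defines a constant number $C$ of *rankings* of the pairs, with ties broken arbitrarily.

- If $\Gamma=\mathbb R^L$, ranking $(j,l)$ orders the pairs by decreasing $|w_{iaj}^{(l)}|$.
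- If $\Gamma$ is finite, ranking $(j,\tau)$, for $\tau\in\Gamma$, lists first the pairs with $w_{iaj}=\tau$.

For an integer $T$, let $n_1=TK$ and $n_2=D^2n_1$, and assume $M\ge n_2$. A pair is *heavy* if it is among the first $n_1$ of some ranking. The rankings are *separated* if both of the following hold.

- **(S1)** Distinct heavy pairs lie in distinct columns.
- **(S2)** In each ranking, the first $n_2$ pairs lie in distinct cells.

Call $Q$ *$\mu_0$-regular* if each coordinate of its mean is either $0$ or at least $\mu_0$.

**Theorem 5.2 (soundness).** *Given $\xi,\mu_0,\omega>0$, there are $T$ and $K$, independent of $M,N,D$, with the following property. If the rankings of $h$ are separated, there is a scheme $\rho$ such that, for every $\mu_0$-regular $Q$,*
$$\Big|\Pr_{x\sim\mathcal T(Q)}[h(x)\in O]-\Pr[X_\rho(Q)\in O]\Big|\le\xi .$$
*Here $O$ is any orthant if $\Gamma=\mathbb R^L$, and any subset if $\Gamma$ is finite.*

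The scheme does not depend on $Q$, which is essential for the reduction. In the proof, implied constants depend only on $k$, $r$ and $\Gamma$.

### 5.2 Proof of soundness for real weights

**Step 1: the scheme.** Call a cell *heavy* if it contains a heavy pair, and *light* otherwise. By (S1), each column has at most one heavy cell. There are $O(TK)$ heavy cells in all.

Let $F_{i\beta j}\in\mathbb R^L$ be the contribution to $h$ of a token of color $j$ in cell $(i,\beta)$. It is random because of the erasures. Let $m_{\beta j}$ be the average of $\mathbf EF_{i\beta j}$ over the light cells of column $\beta$, and put $\Delta_{i\beta j}=F_{i\beta j}-m_{\beta j}$. Thus
$$\sum_{i:\,(i,\beta)\text{ light}}\mathbf E\,\Delta_{i\beta j}=0.\tag{3}$$

The scheme $\rho$ uses the offset $\theta$ of $h$, together with
$$A_\beta=[\,m_{\beta1}\cdots m_{\beta r}\,],\qquad B=\sum_\beta A_\beta,\qquad \Pi_j=\frac1K\sum_{i,\beta}\mathrm{Law}(\Delta_{i\beta j}).$$

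Fix a $\mu_0$-regular $Q$ with mean $\mu$. Colors with $\mu_j=0$ contribute nothing to $h(x)$ or to $X=X_\rho(Q)$, so we ignore them from now on. We can write
$$h(x)=\theta+B\mu+\sum_\beta(R_\beta+H_\beta),\qquad X=\theta+B\mu+\sum_\beta(R'_\beta+H'_\beta).$$
Here $R_\beta$ is $A_\beta(s_\beta-\mu)$ plus the sum of $\Delta$ over the tokens in the light cells of column $\beta$. The term $H_\beta$ is the sum of $\Delta$ over the tokens in its heavy cell, and is zero if there is no such cell.

The primed variables are defined in the same way, with two changes. The vector $g_\beta$ replaces $s_\beta-\mu$. Also, each cell independently receives a Poisson number of tokens of color $j$, with mean $\mu_j/K$, each carrying its own copy of $\Delta$. In both sums the columns are independent.

**Step 2: the scale.** Let $c_{jl}$ and $c^+_{jl}$ be the magnitudes of the $n_1$-th and $n_2$-th weights in ranking $(j,l)$. Put
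$$b_l=\max_j\,(c_{jl}+Dc^+_{jl}).$$
All weights of a light cell in ranking $(j,l)$ have magnitude at most $c_{jl}$. By (S2), at most one of them exceeds $c^+_{jl}$. Hence $|F^{(l)}|\le b_l$ on light cells. It follows that $|m^{(l)}_{\beta j}|\le b_l$, and that $|\Delta^{(l)}|\le2b_l$ on light cells.

Define
$$\sigma_l^2=\sum_\beta\mathbf{Var}\big[(A_\beta g_\beta)^{(l)}\big]+\sum_j\mu_j\int\min\big((z^{(l)})^2,4b_l^2\big)\,d\Pi_j(z).$$

Suppose a cell contains a weight of magnitude at least $c$ in ranking $(j,l)$, where $c\le b_l$. Condition on the other erasures. Then $\Delta^{(l)}$ takes two values at distance at least $c$, each with probability at least $\omega$. So this cell contributes at least $\mu_0\omega c^2/(4K)$ to $\sigma_l^2$. By (S2), for every $j$,
$$\sigma_l^2\ \ge\ \frac{\mu_0\omega}{4K}\max\big(n_1c_{jl}^2,\ n_2(c^+_{jl})^2\big)=\frac{\mu_0\omega T}{4}\max(c_{jl},Dc^+_{jl})^2 .$$
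Therefore $\sigma_l^2\ge\mu_0\omega Tb_l^2/16$.

Call coordinate $l$ *live* if $b_l>0$. In the other coordinates, all $R_\beta$ and $R'_\beta$ vanish. Rescale each live coordinate so that $\sigma_l=1$. This maps orthants to orthants, and gives
$$b_l\le b:=\frac{4}{\sqrt{\mu_0\omega T}}.$$
Finally, let
$$v_\beta=\mathbf E\|A_\beta g_\beta\|^2+\sum_j\frac{\mu_j}{K}\sum_{i:\,(i,\beta)\text{ light}}\mathbf E\|\Delta_{i\beta j}\|^2 .$$
Since the truncation in $\sigma_l^2$ does not affect light cells, $\sum_\beta v_\beta\le L$.

**Step 3: smoothing.** Let $2b\le\lambda\le1$. By Lemma 3.1, each live coordinate of $X$ falls in any interval of length $\lambda$ with probability $O(\lambda)$.

The indicator of $O$ is a product of one-dimensional steps. Replace the step in each live coordinate by a smooth lower or upper approximation that agrees with it at distance more than $\lambda$ from the jump. This gives functions $\Phi^-\le\mathbf 1_O\le\Phi^+$ with values in $[0,1]$ and
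$$\mathbf E(\Phi^+-\Phi^-)(X)=O(\lambda).$$
Their derivatives of order $d\le3$ in the live coordinates are $O(\lambda^{-d})$.

It remains to compare $\mathbf E\Phi(h(x))$ with $\mathbf E\Phi(X)$ for $\Phi=\Phi^\pm$. We replace the columns one at a time. After conditioning on the other columns, we must bound
$$\big|\mathbf E\Psi(R+H)-\mathbf E\Psi(R'+H')\big|$$
for a translate $\Psi$ of $\Phi$. We omit the subscript $\beta$ while treating one column.

**Step 4: the light cells.** By (3), the sum over light tokens has mean zero given $s$. Thus $\mathbf ER=\mathbf ER'=0$, and this sum is uncorrelated with $A(s-\mu)$.

The covariances of $R$ and $R'$ therefore differ only in the cross terms between distinct tokens of $R$. Let $d_{ij}=\mathbf E\Delta_{ij}$ on light cells, and let $d_{ij}=0$ on the heavy cell. By (3), two tokens of colors $j,j'$ contribute
$$\frac1{K(K-1)}\sum_{i\ne i'}d_{ij}d_{i'j'}^\top=-\frac1{K(K-1)}\sum_id_{ij}d_{ij'}^\top .$$
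There are at most $rk$ tokens, and on average $\mu_j$ of them have color $j$. Using $2\|d_{ij}\|\|d_{ij'}\|\le\|d_{ij}\|^2+\|d_{ij'}\|^2$, the covariances differ by $O(v_\beta/K)$.

Next we bound third moments. Since $\|R\|=O(b)$ always, we have $\mathbf E\|R\|^3=O(bv_\beta)$. The same bound holds for the Gaussian part of $R'$, whose variance is at most $\min(v_\beta,O(b^2))$.

The rest of $R'$ has the form $\mathrm{CP}(\nu)$. Its number of points $p$ has mean at most $rk$, and each point has norm $O(b)$. Its third absolute moment is therefore at most
$$\mathbf E\Big[p^2\sum_{t\le p}\|\Delta_t\|^3\Big]=\mathbf E[(p+1)^2]\int\|z\|^3\,d\nu=O(bv_\beta).$$
Taylor's theorem now gives
$$|\mathbf E\Psi(R)-\mathbf E\Psi(R')|=O\Big(v_\beta\Big(\frac1{K\lambda^2}+\frac b{\lambda^3}\Big)\Big).\tag{4}$$

**Step 5: the heavy cell.** Suppose the column has a heavy cell, and let $\mathcal H$ be the event that it receives a token. Put
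$$\Theta(z,z')=\Psi(z+z')-\Psi(z).$$
This function vanishes when $z'=0$, and it is $O(1/\lambda)$-Lipschitz in the live coordinates of $z$. Hence
$$|\mathbf E\Theta(R,H)-\mathbf E\Theta(0,H)|\le O(1/\lambda)\,\mathbf E\big[\|R\|\mathbf 1_{\mathcal H}\big].$$

Given $s$, the event $\mathcal H$ has probability $O(1/K)$. This remains true after also conditioning on one token being in a specified light cell. Apply the first fact to $A(s-\mu)$ and the second to each light token. By Cauchy–Schwarz,
$$\mathbf E\big[\|R\|\mathbf 1_{\mathcal H}\big]=O(\sqrt{v_\beta}/K).$$
The same bound holds for the primed variables, by independence.

In the test, the heavy cell receives at most one token, and it receives one of color $j$ with probability $\mu_j/K$. So the laws of $H$ and $H'$ are within total variation distance $O(1/K^2)$. We conclude that
$$|\mathbf E\Theta(R,H)-\mathbf E\Theta(R',H')|=O\Big(\frac{\sqrt{v_\beta}}{K\lambda}+\frac1{K^2}\Big).\tag{5}$$

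**Step 6: summing up.** We have $\Psi(R+H)=\Psi(R)+\Theta(R,H)$. Sum (4) over all columns. Sum (5) over the $O(TK)$ columns that have a heavy cell; over these, $\sum\sqrt{v_\beta}=O(\sqrt{TK})$. Including the smoothing error, the total is
$$O\Big(\lambda+\frac b{\lambda^3}+\frac1{K\lambda^2}+\frac{\sqrt{T/K}}{\lambda}+\frac TK\Big).$$
Choose $\lambda$ small, then $T$ large, and then $K$ large. The total is at most $\xi$, uniformly in $Q$ and $O$. ∎

### 5.3 Proof of soundness for finite monoids

The *class* $(j,\tau)$ consists of the variables of color $j$ and weight $\tau$. *Select* those whose pairs are among the first $n_1$ of ranking $(j,\tau)$, and let $n_{j\tau}$ be their number. Call the class *full* if $n_{j\tau}=n_1$. If a class is not full, all its variables are selected. Define
$$\Pi_j=\frac{1-\omega}K\sum_\tau n_{j\tau}\,\delta_\tau .$$
As before, ignore colors with $\mu_j=0$.

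By (S1), the selected variables in a column belong to a single pair, so at most one of them equals $1$. A selected variable of color $j$ equals $1$ with probability $(1-\omega)\mu_j/K$. Replacing each column by Poisson counts therefore costs $O(1/K^2)$ in total variation. So the numbers of ones in the non-full classes are jointly within $O(T/K)$ of the corresponding Poisson counts in $X_\rho(Q)$.

Now consider a full class $(j,\tau)$. The sequence $\tau,2\tau,3\tau,\dots$ enters a cycle within $|\Gamma|$ steps. With probability tending to $1$ as $T\to\infty$, at least $T\mu_0/2$ selected variables of the class are covered by a token of color $j$.

Condition on all tokens, and on all erasures except those of selected variables in full classes. The number of ones in each full class is then a constant plus an independent binomial. This binomial has at least $T\mu_0/2$ trials and success probability $1-\omega$. As $T\to\infty$, the contribution of the class tends to a uniform element of its cycle, independent of the other contributions.

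In $X_\rho(Q)$ the count of a full class is Poisson with mean at least $T\mu_0/2$, so its contribution has the same limit. Choose $T$ large and then $K$ large. ∎

## 6 Reduction from Label Cover

Take an instance from Theorem 3.2 and a splitting of $P$. The variables are indexed by $[K]\times V\times[M]\times[r]$. An example is generated as follows.

> 1. Pick $u\in U$ with probability proportional to its degree. Pick independent random edges $e_i=(u,v_i)$ at $u$, for $i\in[K]$.
> 2. Draw $(Q,y)$ from the splitting.
> 3. Draw $x\sim\mathcal T(Q)$ with $\pi_i=\pi_{e_i}$, and write $x_{iaj}$ in coordinate $(i,v_i,a,j)$. Set all other coordinates to $0$.
> 4. Output this point with label $y$.

We take $\omega$ rational. The label and the token placements have a fixed distribution on a finite set, independent of the instance. We replace it by an arbitrarily close rational distribution. The sample can then be listed in polynomial time.

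**Lemma 6.1.** *Suppose no labeling satisfies more than a $\gamma$ fraction of the edges. Fix $C$ linear orders on $[K]\times V\times[M]$. Their restrictions to the triples $(i,v_i,a)$ are separated, except with probability*
$$K^2(Cn_1)^2\gamma+K(Cn_2)^2/J .$$

*Proof.* For each $(i,v)$, define its *short list* by taking, in each order, the first $n_1$ labels $a$ among the triples $(i,v,a)$. Define its *long list* in the same way with $n_2$. A pair among the first $n_1$ of a restricted order has its label in the corresponding short list, and likewise for $n_2$ and the long list.

So separation follows from two conditions:

- each $\pi_{e_i}$ is injective on the long list of $(i,v_i)$;
- the projections of the $K$ short lists are pairwise disjoint.

Given $v_i$, the edge $e_i$ is uniform among the edges at $v_i$. By smoothness, the first condition fails with probability at most $K(Cn_2)^2/J$.

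For the second condition, fix $i\ne i'$. Label each $v\in V$ by a random member of the short list of $(i,v)$. Label each $u\in U$ by choosing a random edge $(u,v')$ and projecting a random member of the short list of $(i',v')$. If the projected lists of $i$ and $i'$ intersect with probability $p$, this labeling satisfies an expected fraction at least $p/(Cn_1)^2$ of the edges. Hence $p\le(Cn_1)^2\gamma$. A union bound finishes the proof. ∎

*Proof of Theorem 1.2(2).* We choose the parameters in the following order.

1. Choose a splitting on which every scheme has loss at least $\mathrm{val}(P,\ell)-\epsilon/5$.
2. Choose $\mu_0$ so that $Q$ is $\mu_0$-regular with probability at least $1-\epsilon/5$. Choose $\omega\le\min(1/2,\ \delta/(2rk))$.
3. Choose $\xi$ so that the conclusion of Theorem 5.2 makes the two expected losses differ by at most $\epsilon/5$. For $\mathbb R^L$, this uses a uniform approximation of $\ell$ by finitely many orthants.
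4. Take $T$ and $K$ from Theorem 5.2.
5. Choose $\gamma$, which determines $D$ and $n_2$, and then $J\ge n_2$, so that the bound in Lemma 6.1 is at most $\epsilon/5$.
6. Make the rational approximation accurate to $\min(\delta/2,\epsilon/5)$.

*Completeness.* Suppose $\Lambda$ satisfies all edges. Let row $j$ of $W$ be the indicator of the coordinates $(i,v,\Lambda(v),j)$. By Lemma 5.1, $W$ is a teacher whose profile is within $\delta$ of $P$.

*Soundness.* Fix any hypothesis. Its weights define $C$ orders on $[K]\times V\times[M]$, as in Section 5.1. By Lemma 6.1, the restricted rankings are separated with probability at least $1-\epsilon/5$ over the edges.

For each such choice of edges, Theorem 5.2 supplies a scheme that does not depend on $(Q,y)$. The conditional loss is thus at least $\mathrm{val}(P,\ell)-3\epsilon/5$. Accounting for the other choices of edges and for the rational approximation, the loss is at least $\mathrm{val}(P,\ell)-\epsilon$. ∎

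## 7 Computing the Thresholds

### 7.1 Proof of Theorem 1.3

**Lemma 7.1.** *Fix a quadratic $q$ and a number $a$. Suppose some teacher satisfies $\frac12\mathbf E(1-y\,q(Wx))_+\le a$. Then a weighted vote of constantly many halfspaces with error at most $a+\epsilon$ can be found in randomized polynomial time. If $a<1/2$, a single halfspace with error $1/2-\Omega(1)$ can also be found.*

*Proof.* Solve (2) subject to $\frac12\mathbf E(1-y\,q(s))_+\le a$. Let $G\sim N(z,Z-zz^\top)$, viewed as an $r\times n$ matrix. Then $Gx$ has the same mean and covariance as $Q_{x,y}$, so
$$f(x):=\mathbf E\,q(Gx)=\mathop{\mathbf E}_{Q_{x,y}}q(s).$$
By Jensen's inequality, $\frac12\mathbf E(1-yf(x))_+\le a$.

Write $q$ as a combination of a constant, linear forms and squares of linear forms. Approximate each term by a step function of its linear form. The means and covariances of the vectors $Gx$ are bounded. So there is a fixed linear combination $\tilde q$ of $\pm1$-valued halfspaces on $\mathbb R^r$ such that
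$$\mathbf E|q(Gx)-\tilde q(Gx)|\le\epsilon/2\quad\text{for all examples }x.$$

Let $\hat f(x)$ be the average of $\tilde q(Gx)$ over sufficiently many independent copies of $G$. A constant number of copies gives $\mathbf E|\hat f(x)-f(x)|\le\epsilon$. As in [KKMS08], predict the sign of $\hat f(x)-t$ for a uniform $t\in[-1,1]$. This errs with probability at most $\frac12(1-y\hat f(x))_+$, so its expected error is at most $a+\epsilon/2$.

If $a<1/2$, then $\mathbf E[yf(x)]\ge1-2a>0$. Taking $\epsilon$ small, one of the constantly many terms of $\tilde q(Gx)$ has correlation $\Omega(1)$ with $y$ in absolute value. Use this halfspace or its complement. In both cases, repeat and keep the best hypothesis. ∎

**Lemma 7.2.** *Suppose $P\ge p\,(Q_+\times\delta_{+1})+p\,(Q_-\times\delta_{-1})$, where $Q_+$ and $Q_-$ have equal means and covariances. Then, for all $L$ and $\delta,\epsilon>0$, it is NP-hard to find a function of $L$ halfspaces with error $p-\epsilon$ on samples $\delta$-close to $P$.*

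*Proof.* Take a splitting that gives probability $p$ to each of $(Q_+,+1)$ and $(Q_-,-1)$. Every scheme has the same output law on the two, and so errs with probability at least $p$.

Apply Theorem 1.2(2) with $\Gamma=\mathbb R^{L+2^L}$. The loss reads the signs of the last $2^L$ coordinates as a truth table and applies it to the signs of the first $L$. This single loss covers all Boolean functions of $L$ halfspaces. ∎

*Proof of Theorem 1.3.* Lemma 7.1 gives error $H(P)+\epsilon$. By linear programming duality,
$$2H(P)=\max\Big\{\sum_{s,y}\alpha(s,y)\ :\ 0\le\alpha\le P,\ \ \sum_{s,y}\alpha(s,y)\,y\,q(s)=0\text{ for all }q\text{ with }\deg q\le2\Big\}.$$
The positive and negative parts of an optimal $\alpha$ have the same mass $H(P)$ and the same first two moments. So Lemma 7.2 applies with $p=H(P)$.

If $y$ is uncorrelated with all quadratics, then $\alpha=P$ is feasible and $H(P)=1/2$. Otherwise a small multiple of a correlated quadratic shows that $H(P)<1/2$, and the second part of Lemma 7.1 applies. ∎

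### 7.2 Proof of Theorem 1.1

Let $s$ be the number of falsified literals, so that the monomial predicts $+1$ exactly when $s=0$. In the reductions, the monomial is the conjunction of the negations of the teacher's variables.

Each lower bound uses a profile with error $\eta'<\eta$ and takes $\delta<\eta-\eta'$. We then let $\eta'$ approach $\min(\eta,\eta^*)$.

**Functions of halfspaces.** Let
$$q(s)=1-\frac{2s(k+1-s)}{k}.$$
Then $\frac12(1-y\,q(s))_+$ vanishes where the monomial is correct, and is at most $\kappa$ elsewhere. Lemma 7.1 gives error $\kappa\eta+\epsilon$. It also gives a single halfspace with error $1/2-\Omega(1)$ when $\eta<1/(2\kappa)$.

For hardness, let $t=\lceil k/2\rceil$, so that $t(k+1-t)=\kappa k$. Let $Q_+$ have mass $1/\kappa$ at $t$ and the rest at $0$. Its mean is $k/(k+1-t)\in[1,k]$. Let $Q_-$ be the distribution on $\{1,k\}$ with the same mean. Both satisfy $\mathbf E[s(k+1-s)]=k$, so their variances agree as well.

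Give probability $p=\kappa\eta'$ to each of $(Q_+,+1)$ and $(Q_-,-1)$, and the remaining probability to $(\delta_0,+1)$. The monomial has error $\eta'$, and Lemma 7.2 gives the lower bound $\kappa\eta'-\epsilon$. This proves the last row of the table, and the critical noise rate in the middle row.

**One halfspace at small noise.** Solve (2) with the constraint of Lemma 7.1 for $q(s)=1-2s$, and write $\mu_x=zx$. By Jensen's inequality,
$$\mathbf E\big[\mu_x\mathbf 1_{y=+1}+(1-\mu_x)_+\mathbf 1_{y=-1}\big]\le k\eta.\tag{6}$$
The halfspace $\mu_x\le t$, for uniform $t\in[0,1]$, has expected error at most $k\eta$.

For hardness, fix $\alpha\in(0,1)$. Let $Q_-$ on $\{1,2\}$ and $Q_+$ on $\{0,k\}$ both have mean $1+\alpha$. Their standard deviations are $\sigma_->0$ and $\sigma_+$. Give $(Q_+,+1)$ probability $p=k\eta'/(1+\alpha)$, and give $(Q_-,-1)$ the rest. The monomial has error $\eta'$.

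Since the means agree, the two outputs of any scheme can be written as $S+a\sigma_\pm g$. Here $a\ge0$, and $g$ is a standard Gaussian independent of $S$. Choose $c$ with $\Pr[\sigma_+g>c]\le\alpha$, and put $u=\Pr[S\ge-ca]$. The error of the scheme is at least
$$(1-p)\,u\Pr[\sigma_-g\ge c]+p\,(1-u-\alpha).$$
For sufficiently small $\eta$ we have $p\le(1-p)\Pr[\sigma_-g\ge c]$, and the error is then at least $p(1-\alpha)$. Apply Theorem 1.2(2) and let $\alpha\to0$.

**Monomials.** Use the solution satisfying (6). Include literal $i$ independently with probability $1-e^{-\lambda z_i}$. The resulting monomial accepts $x$ with probability $e^{-\lambda\mu_x}$.

We have $1-e^{-\lambda\mu}\le\lambda\mu$ and $e^{-\lambda\mu}\le(1-\mu)_++e^{-\lambda}$. So for $\lambda=\ln(1/\eta)\ge1$, the expected error is at most $k\eta\ln(1/\eta)+\eta$.

Now suppose $c=1-2k\eta>0$. By (6), $\mathbf E[y(1-2\mu_x)]\ge c$. Take $\lambda=c/(2k^2)$. Since $\mu_x\le k$, the expected correlation of the monomial with $y$ is at least
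$$(1-\lambda)\,\mathbf Ey+\lambda c-\lambda^2k^2=(1-\lambda)\,\mathbf Ey+\frac{c^2}{4k^2}.$$
Either this monomial or the always-false monomial therefore has expected correlation at least $c^2/(8k^2)$.

**Decision lists.** Every monomial is a decision list, so it remains to prove hardness for lists. Let $\mu=2k\eta'<1$. Run the reduction of Section 6 on the splitting that gives probability $1/2$ to each of
$$(\delta_1,\,-1)\qquad\text{and}\qquad\big((1-2\eta')\delta_0+2\eta'\delta_k,\ +1\big).$$
The two means are $1$ and $\mu$, and the monomial has error $\eta'$.

Fix a decision list. Each variable equals $1$ with probability at most $1/K$. We may therefore cut the list at its first negated literal and use that rule's output as the default. This changes the error by at most $1/K$. Append all missing variables with the default output. The list now orders the variables, and Lemma 6.1 applies with $C=1$.

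Suppose the restricted order is separated, and $Q$ has mean $\bar\mu\in\{1,\mu\}$. The first $n_1$ variables of the test are then independent, and each equals $1$ with probability $(1-\omega)\bar\mu/K$. Up to total variation error $O(T/K)+e^{-T\mu/2}$, the position of the first $1$ is $\lceil KE/(1-\omega)\rceil$, where $E$ is exponential with rate $\bar\mu$.

The output of the list is thus the same function of $E$ for both labels. Choose $T$, $K$, $\gamma$ and $J$ in this order. The error is then at least
$$\frac12\int_0^\infty\min(e^{-t},\mu e^{-\mu t})\,dt-\epsilon .$$
The integral tends to $1$ as $\mu\to1$. Restricting it to $t\le\ln(1/\mu)$ shows that it is at least $(1-o(1))\mu\ln(1/\mu)$ as $\mu\to0$. These two facts give the first row. ∎

### 7.3 Both kinds of rounding are needed

Without the Gaussian terms, the output (1) depends only on the mean of $Q$. On the splitting used for decision lists, such schemes have error $1/2$ when $\eta'=1/(2k)$. For $k\ge2$ we have $\kappa<k$, so a halfspace can do better at this noise rate.

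For the Poisson terms, let $y=s$ be uniform on $\{0,1,k\}$, and ask for a halfspace that accepts exactly when $y=1$. There is only one splitting, and its variances are zero. Without Poisson terms the output is affine in $\mu$, so the error is at least $1/3$. The scheme with output
$$\mu-\tfrac12-k\cdot\mathrm{Poisson}(\mu/\sqrt k)$$
has error $O(1/\sqrt k)$. Hence Gaussian schemes alone are not optimal on the hypercube.

## References

[ABS10] P. Awasthi, A. Blum, O. Sheffet. Improved guarantees for agnostic learning of disjunctions. COLT, 2010.

[AW98] P. Auer, M. Warmuth. Tracking the best disjunction. *Machine Learning* 32, 1998.

[BFF21] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS, 2021. arXiv:2010.00970.

[BGS18] A. Bhattacharyya, S. Ghoshal, R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. COLT, 2018. arXiv:1707.01795.

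[BLSS12] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012. arXiv:1206.6442.

[DKR25] I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39, 2009.

[FGRW12] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41, 2012. The appendix cited is that of the arXiv version.

[GR09] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39, 2009.

[GRSW16] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12, 2016.

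[GS21] S. Ghoshal, R. Saket. Hardness of learning DNFs using halfspaces. STOC, 2021. arXiv:1911.06358.

[GT05] V. Guruswami, L. Trevisan. The complexity of making unique choices: approximating 1-in-k SAT. APPROX, 2005.

[Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[Kho02] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. FOCS, 2002.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.* 37, 2008.

[Kol56] A. Kolmogorov. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* 1, 1956.

[KSS94] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning* 17, 1994.

[Lit91] N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. COLT, 1991.

[Pet75] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

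[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

[RS09] P. Raghavendra, D. Steurer. How to round any CSP. FOCS, 2009.
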